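# Adversarial Procurement with Copyable Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahrani, Neuder, and Weinberg showed that a blockchain can procure a proof from untrusted provers at a worst-case loss logarithmic in the penalty $C$ for a liveness fault. In their model, every delivery costs a full computation. We ask what happens when a prover with two pseudonyms can deliver the same work twice, the second time at a fixed fraction $c<1$ of the cost.

We let the number of provers $n$ tend to infinity first, with a fixed honest fraction $\tau$, and payments may depend only on which pseudonyms deliver. If payments are non-negative and the number of spare pseudonyms is $\omega(\log n)$ and $o(n)$, the optimal loss is $\Theta(C^{\gamma}(\log C)^{1-\gamma})$ for an explicit $\gamma=\gamma(\tau,c)>0$. The lower bound covers every such payment rule, even if the designer selects the equilibrium. An explicit rule matches it within a factor $1+o(1)$ as $C\to\infty$. With $o(\log n)$ spare pseudonyms, the best equilibrium still has logarithmic loss. We also find the order of the smallest per-delivery deposit that makes the loss polylogarithmic.

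## 1 Introduction

A blockchain that relies on validity proofs needs one proof per block. It cannot safely ask just one prover, who might fail to deliver, and it cannot afford to ask everyone. Bahrani, Neuder, and Weinberg [3] resolve this tension with private randomness. A leader always proves, while each of many backups proves with small probability in return for a share of a prize. An adversary cannot tell which backups to corrupt, so $O(\log C)$ proofs in expectation protect against a fault that costs $C$.

**Proofs can be copied.** This argument treats each delivery as a separate computation. However, the protocol sees only pseudonyms, and one operator may hold several. Once that operator has a proof, a second delivery may be nearly free. Binding the proof to an address does not by itself prevent this, because much of the work can be reused for another address [2, 5].

**Why a few copiers matter.** A protocol that tolerates a constant fraction of Byzantine provers might be expected to tolerate a vanishing fraction of copiers. But copiers are rational, and so they change the equilibrium. If an ordinary backup breaks even, a backup with two shares of the prize makes a profit. Copiers can then displace the ordinary backups, and the adversary can afford to corrupt every copier.

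**Our work.** We add copying to the model of [3] and determine the optimal loss in large markets. To keep ordinary backups participating, the protocol must make each extra delivery reduce the expected reward by a constant factor. This pushes payments onto outcomes with unusually few deliveries, and the adversary can produce those outcomes by withholding proofs. The result is a loss polynomial in $C$.

### 1.1 Summary of results

**Our main result is that any fixed discount on copies changes the optimal large-market loss with non-negative payments from logarithmic to polynomial (Theorem 4).** Let $\tau\in(0,1)$ be the honest fraction and $c\in[0,1)$ the cost of a copy. Define

$$
\lambda=\frac{1+c}{2},\qquad \theta=\max\{\tau,\lambda\},\qquad \rho=1-\theta+\lambda\ln\theta,\qquad \gamma=\frac{\rho}{\rho+\tau}. \tag{1}
$$

Note that $\rho\ge 1-\theta+\theta\ln\theta>0$. Suppose that $n$ provers hold $n+r$ pseudonyms, where $r=\omega(\log n)$ and $r=o(n)$. In the limit $n\to\infty$, the optimal loss is

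$$
\Theta\big(C^{\gamma}(\log C)^{1-\gamma}\big).
$$

For free copies and $\tau=2/3$, the exponent is about $0.164$. The lower bound does not require the rule to be anonymous or to deter copying, and it needs only provers with at most two pseudonyms. The matching mechanism keeps the leader of [3] but replaces the prize with a *target rule*, which pays only when the number of proofs is about $\lambda$ times its expectation.

Two further results show how far this extends. If $r=o(\log n)$, the best equilibrium has loss $O(\log C)$, so the threshold $\log n$ is tight (Theorem 5). In the polynomial regime, a forfeitable deposit $\beta$ on each delivery gives polylogarithmic loss exactly when $\beta=\Omega(\sqrt{\log C/\log\log C})$ (Theorem 6).

### 1.2 Related work

The closest work is [3], from which we take the loss function, the adversary, and the idea of conditioning all payments on a leader. Its Remark 3 notes that collusion among honest nodes lies outside the model. Our lower bound uses a minimal form of such collusion, in which two pseudonyms share one computation.

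False-name manipulation in mechanism design goes back to Yokoo, Sakurai, and Matsubara [11]. Deterring free duplicates by shrinking the reward is also an established idea. TrueBit [10] halves each challenger's reward for every additional challenger. Mazorra and Della Penna [9] prove that halving is welfare-optimal among symmetric, prior-free, Sybil-proof ways to share a reward, and they also consider rules that pay nothing above a threshold. Neither work optimizes the loss studied here, for which halving has a suboptimal exponent (Example 2). Garimidi, Neuder, and Roughgarden [6] study Sybil-proof procurement of divisible work from strategic suppliers, without a Byzantine adversary.

Cheap duplicate proofs have been raised as a concern in the discussion of Ethereum prover markets [5]. Kattis and Bonneau [7] design proofs of work from SNARK computation that resist amortization. Anchuri et al. [2] study validation contests in rollups and bound the marginal cost of a proof for an extra identity. We treat that cost as a parameter. To our knowledge, its effect on the optimal adversarial loss has not been determined before.

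Our lower bound borrows the technique of approximating mixed strategies by a few samples from Althöfer [1] and Lipton, Markakis, and Mehta [8]. We combine it with a union bound over short descriptions, as in learning theory [4].

## 2 Model

**Setup.** There are $n$ provers and $N=n+r$ pseudonyms. An *ownership* $\Pi$ partitions $[N]$ into $n$ non-empty sets, one per prover. Each prover chooses a subset of its pseudonyms under which to deliver. Delivering nothing is free, and delivering $m\ge1$ times costs $1+c(m-1)$. We write $D\subseteq[N]$ for the set of pseudonyms that deliver. The case $r=0$ is the model of [3].

**Design space.** The protocol knows $n$, $r$, $\tau$, $c$, and $C$, but not $\Pi$. It commits to a payment $p_j(D)$ for each pseudonym $j$. By default, $p_j(D)\ge0$. With a *deposit* $\beta\ge0$, the constraint is relaxed to $p_j(D)\ge-\beta\,\mathbf 1[j\in D]$.

**Prover incentives and protocol evaluation.** A prover maximizes the expected payments to its pseudonyms minus its cost. Provers randomize privately and independently. Let $\mathcal S(p,\Pi)$ be the set of mixed Nash equilibria. The adversary corrupts a set $A$ of $a=n-h$ provers, where $h=\lceil\tau n\rceil$, and fixes their deliveries $D_A$ without seeing the honest provers' coins.

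**Definition 1 (Loss and protocol objective).** The loss of a strategy profile $\sigma$ is

$$
\ell(p,\Pi,\sigma)=\max_{A,D_A}\ \mathbb E\Big[\sum_j p_j(D)+C\cdot\mathbf 1[D=\emptyset]\Big],
$$

where provers outside $A$ follow $\sigma$. The optimal loss is

$$
\mathrm{OPT}_n=\inf_p\ \max_\Pi\ \min_{\sigma\in\mathcal S(p,\Pi)}\ell(p,\Pi,\sigma).
$$

By averaging, the loss also bounds the cost of randomized attacks and of attacks that corrupt fewer than $a$ provers.

As in the asymptotic analysis of [3], we take $n\to\infty$ first, with $r=r(n)$. A bound on $\mathrm{OPT}$ means a bound on both $\liminf_n\mathrm{OPT}_n$ and $\limsup_n\mathrm{OPT}_n$. Asymptotic notation in such a bound refers to $C\to\infty$, with constants depending only on $\tau$ and $c$.

*Remark 1 (Equilibrium selection).* Definition 1 is generous to the designer, since the equilibrium may depend on the whole ownership and may involve copying. This strengthens our lower bounds. The target rule does not use this freedom: each prover needs to know only its own pseudonyms.

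## 3 Results

Two examples show the difficulty. In both, many provers deliver with equal small probabilities, so the number $Y$ of rivals that a prover faces is Poisson with some mean $t$. Write $P_u(x)=e^{-u}u^x/x!$, with $P_u(x)=0$ for $x<0$.

**Example 1 (Share a prize).** Split a prize equally among deliveries, as [3] does for backups, and size it so that one delivery earns $1$ in expectation. Two deliveries earn

$$
2\,\mathbb E[1/(Y+2)]\,/\,\mathbb E[1/(Y+1)]=2-O(1/t)
$$

and cost only $1+c$. For large $t$, copying is profitable.

**Example 2 (Halve the reward).** Let $c=0$. Following [9, 10], pay each of $x$ deliveries $e^{t/2}2^{1-x}$. One delivery earns $1$ in expectation, and copying never helps. An adversary that withholds proofs, however, raises the expected total payment to $\tau t e^{(1-\tau)t/2}$. Since the expected penalty is $Ce^{-\tau t}$, every choice of $t$ has loss $\Omega(C^{(1-\tau)/(1+\tau)})$.

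A more flexible rule draws a *target* $J\in\{0,1,2,\dots\}$ and pays each delivery $1/P_t(J)$ if it has exactly $J$ rivals. One delivery earns $1$ in expectation. Two deliveries earn $2\,\mathbb E[J]/t$, which is at most $1+c$ exactly when $\mathbb E[J]\le\lambda t$. If the adversary delivers $i$ proofs, the expected total payment is

$$
V_i(t,J)=\mathbb E\left[(J+1)\frac{P_{\tau t}(J+1-i)}{P_t(J)}\right]=\mathbb E\left[t\,\frac{P_{\tau t}(J+1-i)}{P_t(J+1)}\right].
$$

Let $V(t,J)=\sup_{i\ge0}V_i(t,J)$. Our main lemma reduces arbitrary payment rules to this family. We include deposits for later use: set $c_\beta=(c+\beta)/(1+\beta)$, and define $\lambda_\beta,\theta_\beta,\rho_\beta,\gamma_\beta$ by (1) with $c_\beta$ in place of $c$.

**Lemma 1 (Reduction to a random target).** *Let $r=\omega(\log n)$ and $r=o(n)$, and allow a deposit $\beta\ge0$. Suppose that $\liminf_n\mathrm{OPT}_n<L<C/(1+\beta)$. Then there are $t\in(0,L]$ and a random non-negative integer $J$ such that*

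$$
Ce^{-\tau t}\le(1+\beta)L,\qquad \mathbb E[J]\le\lambda_\beta t,\qquad V_i(t,J)\le L_i:=\frac{L+\beta(2L+i)}{1+\beta}\quad\text{for all }i\ge0.
$$

*In particular, if $\beta=0$, then $L\ge\max\{V(t,J),Ce^{-\tau t}\}$.*

The proof is in Appendix A.1.

*Remark 2 (Why a few pairs constrain almost all pairs).* Equilibrium limits the gain from copying only for pairs that actually share an owner. However, the gains of all pairs can be estimated from a bounded number of samples of $D$, which carry only $O(\log n)$ bits. A random matching of $\omega(\log n)$ pairs is therefore representative of all pairs, even when the equilibrium is chosen after the matching.

### 3.1 Designated target rules

The best target is asymptotically as large and as concentrated as the constraint allows. Let $k=\lfloor\lambda t\rfloor$, and let $J_t$ take values in $\{k,k+1\}$ with mean $\lambda t$. Define

$$
\Psi(t)=\sqrt{\theta/\tau}\;\theta t\,e^{(1-\theta)t}\,\mathbb E[\theta^{J_t}].
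$$

Since $\theta^{\lambda t}\le\mathbb E[\theta^{J_t}]\le\theta^{\lambda t-1}$, we have

$$
\theta te^{\rho t}\le\Psi(t)\le\tau^{-1/2}\,te^{\rho t}. \tag{2}
$$

**Lemma 2 (The best target).** *As $t\to\infty$:*

1. *$V(t,J)\ge(1-o(1))\Psi(t)$, uniformly over all $J$ with $\mathbb E[J]\le\lambda t$.*
2. *$V(t,J_t)\le(1+o(1))\Psi(t)$, uniformly over $c\in[0,1)$.*

The proof is in Appendix A.2. To implement this target with finitely many provers, we adjust the probabilities slightly. We also add a leader, so that no attack causes both payments and a fault.

**Definition 2 (Designated target rule).** Given $t>0$ and $n\ge k+3$, define $s\in(0,1)$ by

$$
\frac{s}{1-s}=\frac1\lambda\,\mathbb E\left[\frac{J_t}{n-1-J_t}\right].
$$

Let $Y\sim\mathrm{Binomial}(n-2,s)$. Put $\varphi(y+1)=\Pr[J_t=y]/\Pr[Y=y]$ for $y\in\{k,k+1\}$, and $\varphi=0$ elsewhere.

- If pseudonym $1$ does not deliver, nobody is paid.
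- If pseudonym $1$ and $x$ others deliver, pseudonym $1$ receives $2\varphi(x+1)$ and each of the $x$ others receives $\varphi(x)$.

In the recommended profile, the owner of pseudonym $1$ (the leader) delivers under that pseudonym only. Every other prover delivers once with probability $s$ and otherwise abstains.

**Lemma 3 (Target rules are implementable).** *For every $r$ and every ownership, the recommended profile is an exact Nash equilibrium. The limit superior of its worst-case loss, as $n\to\infty$, is at most*

$$
\max\Big\{\Big(1+\frac{2}{\lambda t}\Big)V(t,J_t),\ Ce^{-\tau t}\Big\}.
$$

The proof is in Appendix A.3. The leader's payment depends on the count because the leader may also hold spare pseudonyms.

### 3.2 Protocol loss scaling

**Theorem 4 (Optimal loss with copying).** *Fix $\tau\in(0,1)$ and $c\in[0,1)$. Let payments be non-negative, and let $r=\omega(\log n)$ and $r=o(n)$. Then*

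$$
\mathrm{OPT}=(1+o(1))\min_{t>0}\max\{\Psi(t),Ce^{-\tau t}\}=\Theta\big(C^\gamma(\log C)^{1-\gamma}\big).
$$

*A designated target rule attains the upper bound, and it does so for every $r$.*

The proof is in Appendix A.4. The table gives some values of the exponent.

| | $\tau=1/3$ | $\tau=1/2$ | $\tau=2/3$ | $\tau=0.9$ |
|---|---|---|---|---|
| Halving rule, $c=0$ | 0.500 | 0.333 | 0.200 | 0.053 |
| Optimal, $c=0$ | 0.315 | 0.235 | 0.164 | 0.050 |
| Optimal, $c=1/2$ | 0.093 | 0.064 | 0.049 | 0.023 |

*Remark 3 (The transition at $\tau=\lambda$).* If $\tau<\lambda$, the adversary can move the expected number of proofs onto the target. If $\tau>\lambda$, even complete withholding leaves that expectation above the target. These are the two cases of $\theta=\max\{\tau,\lambda\}$. With free copies, the transition occurs exactly at an honest majority.

### 3.3 The number of spare pseudonyms

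When there are very few copiers, the equilibrium itself can tell the protocol how to avoid them.

**Theorem 5 (Few spare pseudonyms).** *If $r=o(\log n)$ and $C>1$, then $\mathrm{OPT}\le2+(\ln C)/\tau$ with non-negative payments.*

The proof is in Appendix A.5. In the construction, the leader's identity names a committee that contains no copier. This relies on the generous equilibrium selection of Remark 1. Its purpose is to show that the threshold $\log n$ in Theorem 4 cannot be lowered.

### 3.4 Negative payments

In [3], an aggregate stake $B$ is spread evenly over all participants, which here would allow $p_j(D)\ge-B/N$. Adding $B/N$ to every payment preserves the equilibria and raises the loss by $B$. Stake therefore lowers the bound of Theorem 4 by at most $B$, and it must be polynomial in $C$ to affect the leading term. Collateral attached to deliveries is effective at a much smaller scale.

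**Theorem 6 (Loss with deposits).** *Fix $\tau$, $c$, and $r$ as in Theorem 4, and allow a deposit $\beta=\beta(C)\ge0$. Then*

$$
\frac{C^{\gamma_\beta}}{6(1+\beta)}\le\mathrm{OPT}\le O\big((1+\beta)\,C^{\gamma_\beta}\log C\big),\qquad\text{where }\gamma_\beta=\Theta\big((1+\beta)^{-2}\big).
$$

*Consequently, $\mathrm{OPT}$ is polylogarithmic in $C$ if and only if $\beta=\Omega(\sqrt{\log C/\log\log C})$. The deposit $\beta=\sqrt{\log C}$ gives loss $O((\log C)^{3/2})$.*

The proof is in Appendix A.6.

## 4 Discussion

Our lower bounds concern the large-market limit, and the proof of Lemma 1 needs $n$ to be very large relative to $C$. Some such condition is necessary, since paying $1$ for every delivery has loss at most $N$. We have not determined the optimum for moderate $n$. As in [3], payments depend only on the set of deliveries, so mechanisms that use timing or additional messages are not covered.

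### 4.1 Recommendations to practitioners

*Remark 4 (Measure the cost of the second proof).* The relevant quantity is the marginal cost of a proof for a new address, given all the intermediate work for the first. Under the assumptions of Theorem 4, any fixed saving rules out logarithmic loss. Raising this cost still helps, since $\gamma=\Theta((1-c)^2)$ as $c\to1$ for fixed $\tau$.

*Remark 5 (Attach collateral to deliveries).* A deposit costs the same for a copy as for an original, so it raises the effective copy cost from $c$ to $c_\beta$. With $\beta=\sqrt{\log C}$, the mechanism of Theorem 6 puts only $O((\log C)^{3/2})$ total collateral at risk in expectation.

*Remark 6 (Use the target rule as a benchmark).* The target rule pays a large sum with small probability, which makes risk neutrality a demanding assumption. It also has other equilibria, including ones in which no backup delivers. Its main use is to identify the best loss available from payment design alone.

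## 5 Conclusion

Logarithmic procurement loss depends on deliveries representing separate work. In a large market with non-negative payments, a vanishing fraction of provers with a second pseudonym is enough to make the optimal loss polynomial. A designated target rule attains that optimum asymptotically, and deposits of about $\sqrt{\log C}$ proof costs bring it back to polylogarithmic.

## A Section 3 Appendices

### A.1 Proof of Lemma 1

Here $C$, $L$, and $\beta$ are constants, and $n\to\infty$ along values with $\mathrm{OPT}_n<L$. For each such $n$, fix a rule $p$ that witnesses this inequality.

We use only ownerships given by a matching $\mu$ of $r$ disjoint pairs in $[N]$. Each pair belongs to one prover, and the other $n-r$ provers have one pseudonym each. For every $\mu$, fix an equilibrium $\sigma^\mu$ with loss at most $L$. Probabilities refer to $\sigma^\mu$ unless an attack is specified.

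Let $u_v$ be the equilibrium payoff of prover $v$, and let $q_v$ be the probability that $v$ delivers at all. Abstaining guarantees a non-negative payoff, so $u_v\ge0$. Expected payments equal payoffs plus costs and total at most $L$. Hence

$$
\sum_v(u_v+q_v)\le L,\qquad \mathbb E|D|\le2L. \tag{3}
$$

Define

$$
\tilde p_j(D)=\frac{p_j(D)+\beta\,\mathbf 1[j\in D]}{1+\beta}\ge0,\qquad F(D)=\sum_j\tilde p_j(D).
$$

After dividing payoffs by $1+\beta$, provers are paid according to $\tilde p$, one delivery costs $1$, and two cost $2\lambda_\beta$. The actual total payment is $(1+\beta)F(D)-\beta|D|$. Therefore

$$
\text{every attack under which }\mathbb E|D|\le2L+i\text{ has }\mathbb E[F]\le L_i\le2L+i. \tag{4}
$$

Fix an integer $R>L/(1-\tau)$. It remains constant until Step 5.

**Step 1: Truncating the payments.** Take any $D_0$ with $|D_0|\le R$. Corrupt the owners of $D_0$ and all provers with $q_v>1/2$. These are at most $R+2L\le a$ provers for large $n$. Have them deliver exactly $D_0$. Since $1-q\ge4^{-q}$ on $[0,1/2]$, everyone else abstains with probability at least $4^{-L}$. By (4),

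$$
F(D_0)\le M:=4^L(2L+R).
$$

Next, corrupt a single prover $v$ with $q_v>0$ and have it follow its strategy conditioned on delivering. By (4), $\mathbb E[F\mid v\text{ delivers}]\le2L+2$. Each prover delivers at most twice, so

$$
\mathbb E[F\cdot|D|]\le2\sum_vq_v(2L+2)\le4L(L+1).
$$

It follows that

$$
\mathbb E\big[F\cdot\mathbf 1[|D|>R]\big]\le4L(L+1)/R. \tag{5}
$$

Set $\bar p_j(D)=\tilde p_j(D)\,\mathbf 1[|D|\le R]$. These truncated payments do not depend on $\mu$ and always total at most $M$.

**Step 2: Choosing the ownership.** For any pair $e\subseteq[N]$, let

$$
z(e,D)=\sum_{j\in e}\bar p_j(D\cup e)\in[0,M],\qquad \Delta_\mu(e)=\big(\mathbb E_{D\sim\sigma^\mu}[z(e,D)]-2\lambda_\beta\big)_+.
$$

Write $\operatorname{avg}_\mu$ for an average over the pairs in $\mu$, and $\operatorname{avg}$ for an average over all $\binom N2$ pairs. If prover $v$ owns $e\in\mu$, it could deliver under both pseudonyms, so $\Delta_\mu(e)\le u_v$. By (3), $\operatorname{avg}_\mu\Delta_\mu\le L/r$. We claim that some choice of $\mu$ satisfies

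$$
\operatorname{avg}\Delta_\mu=o(1). \tag{6}
$$

Fix $\varepsilon>0$ and an integer $K\ge1$. For a list $\mathbf D=(D_1,\dots,D_K)$ of subsets of $[N]$, put

$$
\Delta_{\mathbf D}(e)=\Big(\frac1K\sum_{l=1}^Kz(e,D_l)-2\lambda_\beta\Big)_+\in[0,M].
$$

Sets with more than $R$ elements contribute zero. There are therefore at most $(N+2)^{RK}$ distinct functions $\Delta_{\mathbf D}$.

Draw $\mu$ one pair at a time, choosing uniformly among pairs disjoint from the earlier ones. At each draw, at most a $4r/N$ fraction of all pairs is excluded. For a fixed list, the conditional mean of $\Delta_{\mathbf D}$ on the next pair is thus at least $\operatorname{avg}\Delta_{\mathbf D}-4rM/N$. By the Azuma–Hoeffding inequality, the bound

$$
\operatorname{avg}\Delta_{\mathbf D}\le\operatorname{avg}_\mu\Delta_{\mathbf D}+4rM/N+\varepsilon \tag{7}
$$

fails with probability at most $\exp(-\varepsilon^2r/(2M^2))$. Since $r=\omega(\log N)$, for large $n$ some matching $\mu$ satisfies (7) for every list. Fix this matching.

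Now draw $D_1,\dots,D_K$ independently from $\sigma^\mu$. For each $e$, the sample mean of $z(e,\cdot)$ has standard deviation at most $M/(2\sqrt K)$. Hence $\mathbb E|\Delta_{\mathbf D}(e)-\Delta_\mu(e)|\le M/(2\sqrt K)$, and some list satisfies

$$
\operatorname{avg}|\Delta_{\mathbf D}-\Delta_\mu|+\operatorname{avg}_\mu|\Delta_{\mathbf D}-\Delta_\mu|\le M/\sqrt K.
$$

Applying (7) to this list gives

$$
\operatorname{avg}\Delta_\mu\le L/r+4rM/N+\varepsilon+M/\sqrt K.
$$

Since $\varepsilon$ and $K$ were arbitrary, a matching that minimizes $\operatorname{avg}\Delta_\mu$ satisfies (6). We use it from now on.

**Step 3: Ordinary provers must participate.** Let $S$ be the set of unmatched pseudonyms $j$ whose delivery probability $s_j$ is at most $R/n$. By (3), $|S|\ge n(1-L/R)-r$. Put

$$
t_n=\sum_{j\in S}s_j\le L,\qquad \tau_R=\frac{\tau}{1-L/R}\in(\tau,1),
$$

and pass to a subsequence along which $t_n\to t$.

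For large $n$, we have $|S|\ge h$. The $h$ smallest probabilities in $S$ sum to at most $ht_n/|S|\le\tau_Rt+o(1)$. Silence every other prover. A fault then occurs with probability at least $e^{-\tau_Rt}-o(1)$, and the expected total payment is at least $-\beta L$. Thus

$$
Ce^{-\tau_Rt}\le(1+\beta)L. \tag{8}
$$

In particular, $t\ge\ln\frac{C}{(1+\beta)L}>0$.

Let $X=|D\cap S|$ and $G=\sum_{j\in D\cap S}\bar p_j(D)$. If $j\in S$ has $s_j>0$, delivering is a best response, so $\mathbb E[\tilde p_j\mid j\in D]\ge1$. Together with (5), this gives

$$
\mathbb E[G]\ge t_n-4L(L+1)/R.
$$

For a pair $e\subseteq S$, the law of $D$ conditioned on $e\subseteq D$ is the law of $D\cup e$. Using (6) and $N/n\to1$, we obtain

$$
\begin{aligned}
\mathbb E[G(X-1)]&=\sum_{\{j,j'\}\subseteq S}s_js_{j'}\,\mathbb E[z(\{j,j'\},D)]\\
&\le\lambda_\beta t_n^2+\frac{R^2}{n^2}\binom N2\operatorname{avg}\Delta_\mu=\lambda_\beta t^2+o(1).
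\end{aligned}
$$

Recall that $G\le M$ and that $G=0$ unless $1\le X\le R$. Along a further subsequence, all the limits $w(y)=\lim_n\mathbb E[G\cdot\mathbf 1[X=y+1]]/t$ therefore exist. They satisfy

$$
\sum_{y\ge0}w(y)\ge1-\frac{4L(L+1)}{Rt},\qquad \sum_{y\ge0}y\,w(y)\le\lambda_\beta t. \tag{9}
$$

**Step 4: Attacking the payments.** Fix $i\ge0$ and draw an attack plan as follows. Silence each member of $S$ independently with probability $1-\tau_R$. Then draw $i$ members of $S$ independently, with probabilities $s_j/t_n$, and force them to deliver whether or not they were silenced. Let $Q$ be the resulting law of $D$.

The plan corrupts at most $i+\mathrm{Binomial}(|S|,1-\tau_R)$ provers. Since $\tau_R>\tau$, this exceeds $a$ with probability $o(1)$. Every plan within the budget has $\mathbb E|D|\le2L+i$, and $G\le\min\{F,M\}$ always. So (4) gives

$$
\mathbb E_Q[G]\le L_i+o(1).
$$

Take $T\subseteq S$ with $|T|=x$, where $i\le x\le R$. Since $s_j\le R/n$, we have, uniformly in $T$,

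$$
\Pr[D\cap S=T]=(1+o(1))\,e^{-t}\prod_{j\in T}s_j.
$$

Counting only the plans that force $i$ distinct members of $T$ gives

$$
Q[D\cap S=T]\ge(1-o(1))\,\frac{x!}{(x-i)!}\,t^{-i}\,\tau_R^{\,x-i}\,e^{-\tau_Rt}\prod_{j\in T}s_j.
$$

The ratio of the second probability to the first is thus at least $(1-o(1))P_{\tau_Rt}(x-i)/P_t(x)$. This bound is trivial for $x<i$. Under both laws, $D\setminus S$ has the same distribution and is independent of $D\cap S$. As $G\ge0$, we may multiply by $G$, sum over outcomes, and let $n\to\infty$ to get

$$
\sum_{y\ge0}w(y)\,t\,\frac{P_{\tau_Rt}(y+1-i)}{P_t(y+1)}\le L_i. \tag{10}
$$

**Step 5: Removing the truncation.** For every large $R$, we now have a pair $(t,w)$ satisfying (8), (9), and (10). The values of $t$ lie in a fixed compact subinterval of $(0,L]$. Also $\sum_yw(y)\le L_0/t$ by (4). Let $R\to\infty$ along a subsequence on which $t$ and every $w(y)$ converge.

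By (9), $\sum_{y>Z}w(y)\le L/Z$ for every $Z>0$, uniformly in $R$. The limiting weights therefore total at least $1$. Since $\tau_R\to\tau$, (8) passes to the limit with $\tau$ in place of $\tau_R$. By Fatou's lemma, so do (10) and the second inequality in (9). Dividing the weights by their total preserves these upper bounds and gives the law of $J$. ∎

### A.2 Proof of Lemma 2

Put

$$
W=\theta te^{(1-\theta)t},\qquad g=\sqrt{\theta/\tau},\qquad H_i(y)=\frac{P_{\tau t}(y+1-i)}{P_{\theta t}(y+1)}.
$$

Then $V_i(t,J)=W\,\mathbb E[\theta^JH_i(J)]$ and $\Psi(t)=gW\,\mathbb E[\theta^{J_t}]$. A sum of independent Poisson variables is Poisson, so $\sum_iP_{(\theta-\tau)t}(i)H_i(y)=1$. If $\mathbb E[J]\le\lambda t$, Jensen's inequality now gives

$$
V(t,J)\ge\sum_iP_{(\theta-\tau)t}(i)\,V_i(t,J)=W\,\mathbb E[\theta^J]\ge\theta te^{\rho t}. \tag{11}
$$

We also use Stirling's formula in the following form: $P_u(x)=(1+o(1))/\sqrt{2\pi u}$ as $u\to\infty$ with $|x-u|$ bounded. This covers the mode $x=\lfloor u\rfloor$.

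**Part 1.** Let $\chi(y)=\theta^k\big(1-(1-\theta)(y-k)\big)$. This decreasing affine function agrees with $\theta^y$ at $k$ and $k+1$. By convexity, $\theta^y\ge\chi(y)$ at every integer. Moreover,

$$
\mathbb E[\chi(J)]\ge\chi(\lambda t)=\mathbb E[\theta^{J_t}].
$$

If $\theta=\tau$, then $g=1$, and the claim follows from $V(t,J)\ge W\,\mathbb E[\theta^J]$.

Otherwise $\theta=\lambda>\tau$. Let $i=\lfloor(\lambda-\tau)t\rfloor$ and fix $\delta>0$. Choose a constant $Z\ge1/(1-\theta)$ such that $\delta\theta^{-x}\ge g(1+x)$ for all $x\ge Z$. For large $t$, every integer $y\ge0$ satisfies

$$
\theta^y\big(\delta+H_i(y)\big)\ge g\,\chi(y). \tag{12}
$$

There are three cases.

- If $y>k+Z$, then $\chi(y)\le0$.
- If $y<k-Z$, then $\delta\theta^y\ge g\theta^k(1+k-y)\ge g\chi(y)$.
- If $|y-k|\le Z$, then $H_i(y)=g+o(1)$ by Stirling's formula, so the left side is at least $g\theta^y\ge g\chi(y)$.

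Taking expectations in (12), multiplying by $W$, and using (11) gives $(1+\delta)V(t,J)\ge\Psi(t)$. The required size of $t$ does not depend on $J$, and $\delta$ was arbitrary.

**Part 2.** It suffices to show that $H_i(y)\le(1+o(1))g$ for all $i\ge0$ and $y\in\{k,k+1\}$.

If $\theta=\lambda$, bound the numerator by its value at the mode and apply Stirling's formula to both numerator and denominator.

If $\theta=\tau$, then $y+1\le\tau t+2$. The quantity $H_i(y)$ is zero or a product of ratios $P_{\tau t}(x-1)/P_{\tau t}(x)=x/(\tau t)$ over distinct integers $x\le y+1$. At most two of these exceed $1$, so $H_i(y)\le(1+2/(\tau t))^2$.

Both estimates are uniform over $\lambda\in[1/2,1)$. ∎

### A.3 Proof of Lemma 3

**Two inequalities.** Let $\Phi(m)=\mathbb E[\varphi(Y+m)]$. Then

$$
\Phi(m)=\sum_{y\in\{k,k+1\}}\Pr[J_t=y]\,\frac{\Pr[Y=y+1-m]}{\Pr[Y=y]},
$$

so $\Phi(1)=1$. For $0\le j\le n-2$, we have $\Pr[Y=j-1]=b_j\Pr[Y=j]$, where

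$$
b_j=\frac{j(1-s)}{(n-1-j)s}
$$

increases with $j$. The choice of $s$ gives $\Phi(2)=\mathbb E[b_{J_t}]=\lambda$, and hence $b_k\le\lambda$. For $m\ge2$, every index $y+1-m$ in the sum is at most $k$. Therefore

$$
\Phi(m+1)\le\lambda\Phi(m)\qquad(m\ge1). \tag{13}
$$

We also have

$$
m\lambda^{m-1}\le1+c(m-1)\qquad(m\ge1). \tag{14}
$$

Indeed, the left side is convex in $c$, the right side is affine, and the inequality holds at $c=0$ and $c=1$.

**Backups.** A prover other than the leader earns $m\Phi(m)$ from $m\ge1$ deliveries. By (13) and (14), this is at most the cost, with equality at $m=1$. Abstaining and delivering once are therefore both best responses.

**The leader.** The leader faces $n-1$ backups, so its counterpart of $\Phi$ is $\widehat\Phi(m)=(1-s)\Phi(m)+s\Phi(m+1)$. This function also satisfies (13), and $\alpha:=\widehat\Phi(1)$ lies in $[\lambda,1]$.

Following the recommendation yields $2\alpha-1\ge0$. Withholding pseudonym $1$ yields at most $0$. Adding $m\ge1$ copies yields

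$$
\begin{aligned}
2\widehat\Phi(m+1)+m\widehat\Phi(m)-1-cm&\le\alpha\big(2\lambda+1+c(m-1)\big)-1-cm\\
&=2\alpha-1-(1-\alpha)cm.
\end{aligned}
$$

No deviation is profitable.

**The loss.** The definition of $s$ gives $ns\to t$. If the adversary withholds pseudonym $1$, nothing is paid and all $h$ honest provers are backups. The cost is then $C(1-s)^h\to Ce^{-\tau t}$.

Otherwise there is no fault. Suppose the adversary delivers under $i$ pseudonyms other than $1$. Only the finitely many values $i\le k+2$ can cause a payment. There are $h$ or $h-1$ honest backups, so their number of deliveries converges to a Poisson variable with mean $\tau t$. The expected total payment converges to

$$
V_i(t,J_t)+2\,\mathbb E\left[\frac{P_{\tau t}(J_t-i)}{P_t(J_t)}\right]\le V_i(t,J_t)+\frac{2}{k+1}V_{i+1}(t,J_t).
$$

Since $k+1\ge\lambda t$, the bound follows. ∎

### A.4 Proof of Theorem 4

Let $L^*=\min_t\max\{\Psi(t),Ce^{-\tau t}\}$, and let $t_1$ solve $t_1e^{\rho t_1}=Ce^{-\tau t_1}$. Then $t_1=\Theta(\log C)$ and $t_1e^{\rho t_1}=t_1(C/t_1)^\gamma$. By (2),

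$$
L^*=\Theta\big(C^\gamma(\log C)^{1-\gamma}\big).
$$

In particular, $L^*=o(C)$, so the minimizing $t$ tends to infinity with $C$. Lemma 3 and part 2 of Lemma 2 give $\mathrm{OPT}\le(1+o(1))L^*$ for every $r$.

For the lower bound, let $L=1+\liminf_n\mathrm{OPT}_n$, which is $o(C)$ by the upper bound. Lemma 1 with $\beta=0$ supplies $t$ and $J$ with $\mathbb E[J]\le\lambda t$ and $L\ge\max\{V(t,J),Ce^{-\tau t}\}$. The second term forces $t\to\infty$. Part 1 of Lemma 2 then gives $L\ge(1-o(1))L^*$. Since $L^*\to\infty$, the added $1$ is negligible. ∎

### A.5 Proof of Theorem 5

Let $b=\lfloor(\log_2n)/3\rfloor$, so that $r=o(b)$. For each set $T\subseteq[b]$ of size $b-2r$, reserve $2r+1$ pseudonyms as *signals* labelled $T$. There are $o(n)$ signals. Split the other pseudonyms into $b$ equal groups, ignoring fewer than $b$ leftovers. Committee $T$ is the union of the groups indexed by $T$. All committees have the same size $m=(1-o(1))n$.

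Put $t=(\ln C)/\tau$. If exactly one signal delivers, pay it $1$, and split a prize of

$$
\frac{t}{1-(1-t/m)^m}\le\frac{t}{1-e^{-t}}\le1+t
$$

equally among the delivering members of the committee that it labels. Make no other payments.

Under any ownership, at most $2r$ pseudonyms belong to provers that hold more than one. Choose a committee $T$ that avoids these pseudonyms, and a signal labelled $T$ that is not one of them. Let that signal deliver, let each committee member deliver with probability $t/m$, and let everyone else abstain.

The chosen signal and each committee member earn exactly $1$ in expectation by delivering, and $0$ otherwise. No other prover can obtain a payment, since a second signal cancels all payments. The profile is therefore an equilibrium.

Under any fixed attack, the set of delivering signals is deterministic. If it is non-empty, there is no fault and payments total at most $2+t$. If it is empty, nothing is paid and the expected penalty is at most $C(1-t/m)^{m-a}\to Ce^{-\tau t}=1$. ∎

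### A.6 Proof of Theorem 6

**Upper bound.** Take the designated target rule $\tilde p$ for copy cost $c_\beta$, and set

$$
p_j(D)=(1+\beta)\tilde p_j(D)-\beta\,\mathbf 1[j\in D].
$$

Payoffs under $p$ with copy cost $c$ are $1+\beta$ times the payoffs under $\tilde p$ with copy cost $c_\beta$. The recommended profile remains an equilibrium, and its loss grows by a factor of at most $1+\beta$.

Choose $t=\ln C/(\rho_\beta+\tau)=\Theta(\log C)$, so that $e^{\rho_\beta t}=Ce^{-\tau t}=C^{\gamma_\beta}$. The bound follows from Lemma 3, part 2 of Lemma 2, and (2), all of which are uniform in the copy cost.

**Lower bound.** Take any $L>\liminf_n\mathrm{OPT}_n$, and let $L'=6(1+\beta)L$. We show that $L'\ge C^{\gamma_\beta}$. This is immediate if $(1+\beta)L\ge C/e$.

Otherwise Lemma 1 applies and gives $1\le t\le L$. Apply (11) with copy cost $c_\beta$, and use $V_i\le2L+i$:

$$
3L\ge2L+(\theta_\beta-\tau)t\ge\theta_\beta te^{\rho_\beta t}\ge\frac12\left(\frac{C}{(1+\beta)L}\right)^{\rho_\beta/\tau}.
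$$

Hence $L'\ge(C/L')^{\rho_\beta/\tau}$, which rearranges to $L'\ge C^{\gamma_\beta}$.

**The threshold.** We have $1-\lambda_\beta=(1-c)/(2(1+\beta))$. For large $\beta$, $\theta_\beta=\lambda_\beta$, and

$$
\rho_\beta=1-\lambda_\beta+\lambda_\beta\ln\lambda_\beta=\Theta\big((1-\lambda_\beta)^2\big).
$$

On bounded ranges of $\beta$, the quantity $\rho_\beta$ is continuous and positive. Thus $\gamma_\beta=\Theta((1+\beta)^{-2})$ for all $\beta\ge0$.

For $\beta\le\log C$, the two bounds show that $\mathrm{OPT}$ is polylogarithmic exactly when $\gamma_\beta\log C=O(\log\log C)$. This is the stated condition on $\beta$. At $\beta=\sqrt{\log C}$, we have $C^{\gamma_\beta}=O(1)$, so the loss is $O((\log C)^{3/2})$. Larger values of $\beta$ only enlarge the design space, so the same upper bound holds for them. ∎
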